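# A SHORT PROOF OF THE IMPLICATIONS BETWEEN CONSTRAINT QUALIFICATIONS IN DIRECTIONALLY DIFFERENTIABLE MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giorgi, Jiménez and Novo established a scheme of implications between constraint qualifications for finite-dimensional problems with at least two objectives, inequality and equality constraints, and Dini differentiable data. We give a short self-contained proof, whose core is one application of Brouwer's theorem to a small cube of directions. No theorem of the alternative or implicit function theorem is used. The hypotheses are the original ones, except in the implication from the generalized Abadie to the generalized Guignard qualification. That implication is false as stated, and we prove it under the assumption which its original proof uses tacitly, namely that the linearized cones are closed and convex. We also obtain their Kuhn-Tucker conditions with positive multipliers, under their regularity and closedness assumptions, by a nearest point argument.

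**Keywords.** Multiobjective optimization, constraint qualification, tangent cone, Dini derivative, quasiconvexity, Lagrange multipliers.

**Mathematics Subject Classification.** 90C29, 90C46.

## 1. Introduction

A multiplier rule for a Pareto minimum takes every objective into account only if all the objective multipliers are positive. Constraint qualifications are the usual means of securing this, and it is useful to know which of them imply which.

Maeda [9] answered this question for differentiable problems with inequality constraints. Preda and Chitescu [11] treated directionally differentiable data under generalized convexity assumptions.

Giorgi, Jiménez and Novo [3] allowed equality constraints and mixtures of Hadamard differentiable and quasiconvex functions. Their main theorem [3, Th. 3.1] is a scheme of implications in eight parts, and they complement it with Kuhn-Tucker conditions. Their proof of the scheme, the only one we know in this generality, imports several results:

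- an extension of Lyusternik's theorem [8, Cor. 3.5], which carries the main difficulty;
- a theorem of the alternative for sublinear functions [7, Th. 3.5];
- auxiliary facts on linearized cones [3, Props. 2.3 and 2.4].

Their multiplier rules rest on a second theorem of the alternative, due to Ishizuka [6].

Here we prove the scheme and the multiplier rules without these imports. The first simplification is to treat objectives and inequality constraints as a single family. All the Mangasarian-Fromovitz implications then follow from subadditivity, with no duality. The second is that one cube of directions handles all the constraints. Its vertices control the quasiconvex inequalities, and a fixed point inside it solves the equations. Apart from elementary convex analysis we use only Brouwer's theorem, which the scheme itself implies (Remark 3.2). One implication, 8(b), needs a proviso missing from its statement in [3]; a counterexample is given in Remark 3.1.

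The individual devices are classical, and our contribution is to reduce the theorem to them. Brouwer's theorem was applied to equations differentiable at a single point by Halkin [5]. Michel [10] and Yilmaz [13] use fixed points directly, without an implicit function, for data with linear derivatives. Testing a function at the vertices of a polytope is the usual way to bound a convex function locally; for related results on quasiconvex functions see Crouzeix [2]. Lemma 2.2 is known [4, Th. 3.2], and the perturbation in Lemma 2.3 is standard (see, e.g., [1, Sect. 4]). The nearest point argument is the familiar proof of Farkas' lemma. Parts 3 and 8 of Theorem 3.1, and the two summations over the objectives below, follow [3].

Section 2 fixes the notation and computes the tangent cones. Section 3 proves the scheme, and Section 4 the optimality conditions.

## 2. Notations and preliminaries

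Let $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^r$, with $p\ge2$. We study the problem
$$\operatorname{Min}\{f(x):x\in S\},\qquad S=\{x: g(x)\le0,\ h(x)=0\},$$
at a point $x_0\in S$. Vector inequalities are componentwise.

**Definition 2.1.** The Dini and Hadamard derivatives of $\varphi$ at $x_0$ are, respectively,
$$D\varphi(x_0,v)=\lim_{t\to0^+}\frac{\varphi(x_0+tv)-\varphi(x_0)}t,\qquad \lim_{(t,u)\to(0^+,v)}\frac{\varphi(x_0+tu)-\varphi(x_0)}t .$$
The function is Dini (Hadamard) differentiable at $x_0$ if the first (second) limit exists and is finite for every $v$. A real function $\varphi$ is, at $x_0$:

- *quasiconvex* if $\varphi(x)\le\varphi(x_0)$ implies $\varphi\le\varphi(x_0)$ on the segment $[x_0,x]$;
- *Dini-quasiconvex* if $\varphi(x)\le\varphi(x_0)$ implies $D\varphi(x_0,x-x_0)\le0$, and *Dini-quasilinear* if both $\pm\varphi$ are Dini-quasiconvex;
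- *pseudoconvex* if $\varphi(x)<\varphi(x_0)$ implies $D\varphi(x_0,x-x_0)<0$, and *pseudoconcave* if $-\varphi$ is pseudoconvex;
- *linearlike* if $\varphi(x)=\varphi(x_0)+D\varphi(x_0,x-x_0)$.

Here $x$ ranges over $\mathbb R^n$, or over a ball centered at $x_0$ when we add "locally". A property holds *on a ball* if it holds at each point of the ball, with $x$ ranging over the ball. By *the derivative* of $\varphi$ we mean $D\varphi(x_0,\cdot)$.

**Definition 2.2.** For a set $X\ni x_0$, the cones of linear, attainable and tangent directions at $x_0$ are
$$\begin{aligned}
Z(X)&=\{v: x_0+tv\in X\text{ for all small }t>0\},\\
A(X)&=\{v:\lim_{t\to0^+}\operatorname{dist}(x_0+tv,X)/t=0\},\\
T(X)&=\{v:\liminf_{t\to0^+}\operatorname{dist}(x_0+tv,X)/t=0\}.
\end{aligned}$$

These agree with the sequential definitions in [3]. The quotient is $1$-Lipschitz in $v$, so $A(X)$ and $T(X)$ are closed, and $\operatorname{cl}Z(X)\subset A(X)\subset T(X)$.

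As in [3], all the data are continuous at $x_0$, and $f$, $h$ and the active $g_j$ are Dini differentiable there. Inactive constraints hold near $x_0$, so they affect neither the cones nor local minimality, and we delete them. We also normalize $f(x_0)=0$.

Let $I$ and $J$ be disjoint index sets for the objectives and the remaining inequality constraints. Put $M=I\cup J$ and $M_i=M\setminus\{i\}$ for $i\in I$. Write $\varphi_a=f_a$ for $a\in I$ and $\varphi_a=g_a$ for $a\in J$, so that $\varphi_a(x_0)=0$. Set
$$q_a=D\varphi_a(x_0,\cdot),\qquad N=\{v:Dh(x_0,v)=0\},$$
and for $E\subset M$ define
$$\begin{aligned}
S_E&=\{x:h(x)=0,\ \varphi_a(x)\le0\ \ \forall a\in E\},\\
C(E)&=\{v\in N:q_a(v)\le0\ \ \forall a\in E\},\\
C_0(E)&=\{v\in N:q_a(v)<0\ \ \forall a\in E\}.
\end{aligned}$$
The sets $S^0$ and $S^i$ of [3] are $S^0=S_M$ and $S^i=S_{M_i}$, with linearized cones $C(M)$ and $C(M_i)$. We keep the labels of [3] for the hypotheses.

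**(H0)** $h$ is continuous near $x_0$ and Fréchet differentiable at $x_0$, and $\nabla h(x_0)$ is onto.

**(H1)** Each $\varphi_a$ is Hadamard differentiable at $x_0$, or Dini-quasiconvex at $x_0$ with continuous derivative.

**(H2)** Each $\varphi_a$ is Hadamard differentiable at $x_0$, or continuous and Dini-quasiconvex on a ball centered at $x_0$.

**(H3)** $T(S^i)\subset C(M_i)$ for every $i\in I$.

**(H4)** Each $q_a$ is convex.

Under (H4), each $q_a$ is sublinear and continuous.

**Lemma 2.1.** *Let $x_0\in X$, and let $\varphi$ be Dini differentiable at $x_0$, with $\varphi\le\varphi(x_0)$ on $X$ near $x_0$. Suppose that either*

*(a) $\varphi$ is Hadamard differentiable at $x_0$, or*

*(b) its derivative is continuous and $D\varphi(x_0,x-x_0)\le0$ for all $x\in X$ near $x_0$.*

*Then $D\varphi(x_0,v)\le0$ for all $v\in T(X)$.*

*Proof.* Take $t_l\to0^+$ and $v_l\to v$ with $x_0+t_lv_l\in X$. Pass to the limit in $(\varphi(x_0+t_lv_l)-\varphi(x_0))/t_l\le0$ in case (a), and in $D\varphi(x_0,v_l)\le0$ in case (b). $\square$

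Applying the lemma on $S_E$ to the functions $\varphi_a$ and $\pm h_k$, we get
$$T(S_E)\subset C(E)\quad\text{for all }E\subset M, \tag{1}$$
whenever each of these functions is Hadamard differentiable at $x_0$, or locally Dini-quasiconvex at $x_0$ with continuous derivative.

**Lemma 2.2.** *If $\varphi$ is continuous and Dini-quasiconvex on a ball $B$, then $\{x\in B:\varphi(x)\le0\}$ is convex.*

*Proof.* Let $y,z$ belong to this set, and put $\psi(t)=\varphi(y+t(z-y))$. Suppose that $\psi(s)>0$ for some $s\in(0,1)$. Choose $\varepsilon>0$ with $\psi(s)>\varepsilon s$, and let $\tau$ be the largest $t\in[0,s]$ with $\psi(t)\le\varepsilon t$. Then $\tau<s$, $\psi(\tau)=\varepsilon\tau$, and $\psi(t)-\psi(\tau)>\varepsilon(t-\tau)$ on $(\tau,s]$. The point $x=y+\tau(z-y)$ therefore satisfies
$$\varphi(z)\le0\le\varphi(x),\qquad D\varphi(x,z-x)\ge(1-\tau)\varepsilon>0 .$$
This contradicts Dini-quasiconvexity at $x$. $\square$

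**Lemma 2.3.** *Assume (H0) and (H4), and let $E,E'\subset M$. If $u\in C(E)\cap C_0(E')$ and $w\in C_0(E)$, then $u+\varepsilon w\in C_0(E\cup E')$ for all small $\varepsilon>0$.*

*Proof.* The set $N$ is a subspace, and $q_a(u+\varepsilon w)\le q_a(u)+\varepsilon q_a(w)$. The right side is negative for every $\varepsilon>0$ if $a\in E$, and for small $\varepsilon$ if $a\in E'$. $\square$

**Proposition 2.1.** *Assume (H0), (H2) and (H4). If $E\subset M$ and $C_0(E)\ne\emptyset$, then $A(S_E)=T(S_E)=C(E)$.*

*Proof.* By (1), $A(S_E)\subset T(S_E)\subset C(E)$. By Lemma 2.3 with $E'=\emptyset$, the set $C_0(E)$ is dense in $C(E)$. As $A(S_E)$ is closed, it suffices to show that it contains each $v\in C_0(E)$.

*The inequalities.* We claim that some closed cube $Q$ of positive side, centered at $v$, satisfies
$$\varphi_a\le0\ \text{ on }x_0+tQ\qquad\text{for all }a\in E\text{ and all small }t>0. \tag{2}$$
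Since $Q$ may be shrunk, we can treat one index $a$ at a time. If $\varphi_a$ is Hadamard differentiable, the claim follows from the definition, because $q_a(v)<0$. Otherwise, use the continuity of $q_a$ to choose $Q$ with $q_a<0$ at its vertices. For all small $t$, the finitely many vertices of $x_0+tQ$ then lie in the convex set given by Lemma 2.2 for $\varphi_a$. Hence so does the whole cube.

*The equations.* Let $L=\nabla h(x_0)$, let $R$ be a linear right inverse of $L$, and put
$$\rho_t(u)=h(x_0+tu)/t-Lu .$$
By (H0), $\rho_t$ is continuous on $Q$ for small $t$, and $\rho_t\to0$ uniformly on $Q$ as $t\to0^+$. So, for small $t$, the map $u\mapsto v-R\rho_t(u)$ sends $Q$ continuously into itself. By Brouwer's theorem (a continuous self-map of a closed cube has a fixed point), there is $u_t\in Q$ with
$$u_t=v-R\rho_t(u_t).$$
In particular $u_t\to v$. Applying $L$ and using $Lv=0$, we get $Lu_t+\rho_t(u_t)=0$, that is, $h(x_0+tu_t)=0$. Together with (2), this gives $x_0+tu_t\in S_E$ for all small $t$. Thus $v\in A(S_E)$. $\square$

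## 3. Relations between the constraint qualifications

The following is [3, Def. 3.1] in our notation. The index $i$ ranges over $I$, and the generalized convexity properties are required at $x_0$.

**Definition 3.1.** Qualifications 2, 3, 10 and 11 include (H3). Qualifications 4, 5, 6 and 9 include (H0) and (H4).

1. *Generalized Guignard:* $C(M)=\bigcap_i\operatorname{cl}\operatorname{co}T(S^i)$.
2. *Abadie:* $C(M)=T(S^0)$.
3. *Generalized Abadie:* $C(M)=\bigcap_iT(S^i)$.
4. *Global Cottle:* $C_0(M)\neq\emptyset$.
5. *Cottle:* $C_0(M_i)\ne\emptyset$ for each $i$.
6. *Slater type.* All $\varphi_a$ are pseudoconvex, and for each $i$ there is $x_i$ with $\varphi_a(x_i)<0$ for all $a\in M_i$. In addition:
   - *Slater:* the $h_k$ are Dini-quasilinear, and $h(x_i)=0$ for each $i$.
   - *Differentiable Slater:* $x_i-x_0\in N$ for each $i$.
7. *Linearlike:* all $\varphi_a$ and $h_k$ are linearlike with continuous derivative.
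8. *Linearlike objectives:* (H4) holds, the $f_i$ are linearlike, each $g_j$ is Hadamard differentiable or Dini-quasiconvex, $h$ is affine, and $C(I)\cap C_0(J)\ne\emptyset$.
9. *Mangasarian-Fromovitz type.*
   - *PIOMF:* $C(I)\cap C_0(J)\neq\emptyset$ and $C_0(I)\ne\emptyset$.
   - *QIOMF:* $C(I)\cap C_0(J)\ne\emptyset$, and $C_0(I\setminus\{i\})\ne\emptyset$ for each $i$.
   - *PICMF:* $C(J)\cap C_0(I)\ne\emptyset$ and $C_0(J)\neq\emptyset$.
   - *PCMF:* for each $i$ there is $u_i\in C(I)\cap C_0(J)$ with $q_i(u_i)\ne0$.
10. *Zangwill:* $C(M)=\operatorname{cl}Z(S^0)$.
11. *Kuhn-Tucker:* $C(M)=A(S^0)$.
12. *Reverse:* (H1) holds, all $\varphi_a$ are pseudoconcave, and the $h_k$ are linearlike with continuous derivative.

**Theorem 3.1** ([3, Th. 3.1], with 8(b) corrected). *Under the standing assumptions of Section 2:*

1. *Linearlike $\Rightarrow$ Reverse $\Rightarrow$ Zangwill.*
2. *Linearlike objectives $\Rightarrow$ Zangwill.*
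3. *Slater $\Rightarrow$ Differentiable Slater $\Rightarrow$ Cottle.*
4. *PICMF $\Leftrightarrow$ Global Cottle $\Leftrightarrow$ PIOMF $\Leftrightarrow$ PCMF.*
5. *Global Cottle $\Rightarrow$ QIOMF $\Rightarrow$ Cottle.*
6. *Cottle and (H2) $\Rightarrow$ Generalized Abadie.*
7. *Global Cottle and (H2) $\Rightarrow$ Kuhn-Tucker.*
8. *(a) Zangwill $\Rightarrow$ Kuhn-Tucker $\Rightarrow$ Abadie $\Rightarrow$ Generalized Abadie.*

   *(b) Generalized Abadie $\Rightarrow$ Generalized Guignard, provided that the cones $C(M_i)$ are closed and convex. The proviso holds under (H4) if $Dh(x_0,\cdot)$ is linear, in particular if $h$ is Fréchet differentiable at $x_0$ or absent.*

*Proof.* Since $p\ge2$, we have $\bigcap_iC(M_i)=C(M)$. Hence (H3) gives
$$\operatorname{cl}Z(S^0)\subset A(S^0)\subset T(S^0)\subset\bigcap_iT(S^i)\subset C(M). \tag{3}$$

**1.** A linearlike function is pseudoconcave and Dini-quasilinear, which gives the first implication. Under Reverse, (H3) follows from (1). Let $v\in C(M)$ and $t>0$. Then $\varphi_a(x_0+tv)\le0$ by pseudoconcavity, and $h(x_0+tv)=tDh(x_0,v)=0$. So $C(M)\subset Z(S^0)$, and (3) gives Zangwill.

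**2.** Again (H3) follows from (1). Fix $w\in C(I)\cap C_0(J)$, and let $v\in C(M)$ and $\varepsilon>0$. By sublinearity, $u=v+\varepsilon w\in C(I)\cap C_0(J)$. At $x_0+tu$ we have $f\le0$ and $h=0$ for all $t>0$, and $g<0$ for small $t>0$. Thus $u\in Z(S^0)$. Let $\varepsilon\to0$ and use (3).

**3.** Dini-quasilinearity and $h(x_i)=0$ give $x_i-x_0\in N$. Pseudoconvexity then gives $x_i-x_0\in C_0(M_i)$.

**4 and 5.** A vector of $C_0(M)$ meets every requirement of the four Mangasarian-Fromovitz qualifications. In the other direction, apply Lemma 2.3:

- with $(E,E')=(I,J)$, PIOMF gives Global Cottle;
- with $(E,E')=(J,I)$, PICMF gives Global Cottle;
- with $(E,E')=(I\setminus\{i\},J)$, QIOMF gives Cottle.

Under PCMF we have $q_i(u_i)<0$, so $\sum_iu_i\in C_0(M)$ by sublinearity.

**6.** By Proposition 2.1, $T(S^i)=C(M_i)$ for each $i$. Intersect over $i$.

**7.** Since $C_0(M)\subset C_0(M_i)$, Proposition 2.1 applies to $M$ and to each $M_i$. It gives $A(S^0)=C(M)$ and (H3).

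**8.** Each qualification in (a) consists of (H3) and the equality of one of the first four terms of (3) with the last, so (a) follows. For (b), the proviso and (H3) give $T(S^i)\subset\operatorname{cl}\operatorname{co}T(S^i)\subset C(M_i)$. Intersect over $i$. $\square$

**Remark 3.1.** In [3], part 8(b) is stated under (H4) alone. The proof there uses that $C(M_i)$ is closed and convex, but (H4) says nothing about $h$, and the statement can fail.

Take $n=p=2$, $x_0=0$, $f=0$, no inequality constraints, and $h(x,y)=y-|x|$. The sets $S^i$, $T(S^i)$, $C(M_i)$ and $C(M)$ all equal the graph of $|x|$. So Generalized Abadie and (H4) hold. However, $\operatorname{cl}\operatorname{co}T(S^i)=\{y\ge|x|\}$, and Generalized Guignard fails.

The assumption $p\ge2$ is implicit in [3], where $S^0=\bigcap_iS^i$ is used. For $p=1$, part 6 fails for $f(x)=x$ on $\mathbb R$ without constraints.

**Remark 3.2.** Every proof of part 6 must contain a result as strong as Brouwer's theorem. Indeed, suppose that $\sigma$ is a continuous retraction of the closed unit ball of $\mathbb R^r$ onto its boundary, and extend it by the identity outside the ball. On $\mathbb R\times\mathbb R^r$ put $h(s,y)=s^2\sigma(y/s^2)$ for $s\ne0$, and $h(0,y)=y$.

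Since $\|h(s,y)-y\|\le2s^2$, (H0) holds at the origin, which is the only zero of $h$. With $f_1=f_2=-s$, Cottle and (H2) hold. Yet $(1,0)\in C(M)$ and $T(S^i)=\{0\}$, contrary to part 6. So part 6 implies the no-retraction theorem, which is equivalent to Brouwer's.

## 4. Optimality conditions under the generalized qualifications

The point $x_0$ is a *local Pareto minimum* if no $x\in S$ near $x_0$ satisfies $f(x)\le f(x_0)$ and $f(x)\ne f(x_0)$. The arguments of this section also apply when $p=1$. We begin with the primal form, which contains Theorems 4.1, 4.2, 4.4 and 4.5 of [3].

**Theorem 4.1.** *Let $x_0$ be a local Pareto minimum. Suppose that Generalized Abadie holds, or that Generalized Guignard holds and $Df(x_0,\cdot)$ is linear. Suppose also that either*

*(a) $f$ is Hadamard differentiable at $x_0$, or*

*(b) there are no equality constraints, $Df(x_0,\cdot)$ is continuous, and all $\varphi_a$ are locally quasiconvex at $x_0$.*

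*Then $Df(x_0,v)=0$ for every $v\in C(M)$.*

*Proof.* Fix $i\in I$. By minimality, $f_i\ge0$ on $S^i$ near $x_0$. In case (b), for $x\in S^i$ near $x_0$ the segment $[x_0,x]$ lies in $S^i$, so $q_i(x-x_0)\ge0$. In both cases Lemma 2.1 applies to $-f_i$, and gives $q_i\ge0$ on $T(S^i)$. If $q_i$ is linear, this extends to $\operatorname{cl}\operatorname{co}T(S^i)$. Under either qualification, $q_i\ge0$ on $C(M)$, where $q_i\le0$ by definition. $\square$

For the dual form, assume (H4) and that $Dh_k(x_0,v)=\langle c_k,v\rangle$ for some vectors $c_k$. The Dini subdifferential
$$\partial_a=\{\xi:\langle\xi,v\rangle\le q_a(v)\ \ \forall v\}$$
is nonempty, compact and convex, and $q_a(v)=\max_{\xi\in\partial_a}\langle\xi,v\rangle$ [12, Th. 23.4]. Consider the convex cones
$$D_i=\sum_{a\in M_i}\mathbb R_+\partial_a+\operatorname{lin}\{c_1,\dots,c_r\},\qquad i\in I .$$
They are the cones in [3, (14)], because each $\partial_a$ is convex. The next result contains Theorems 4.3 and 4.6 of [3].

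**Theorem 4.2.** *In addition to the hypotheses of Theorem 4.1, assume (H4), that $Dh(x_0,\cdot)$ is linear, and that every $D_i$ is closed. Then there are $\lambda_i>0$, $\mu_j\ge0$ and $\nu_k\in\mathbb R$ such that*
$$0\in\sum_{i\in I}\lambda_i\partial_i+\sum_{j\in J}\mu_j\partial_j+\sum_k\nu_kc_k. \tag{4}$$
*Consequently, with zero multipliers for the inactive constraints,*
$$\sum_i\lambda_iDf_i(x_0,v)+\sum_{j\in J}\mu_jDg_j(x_0,v)+\sum_k\nu_kDh_k(x_0,v)\ge0\qquad\forall v\in\mathbb R^n .$$

*Proof.* Fix $i\in I$. The convex set $\partial_i+D_i$ is closed, as the sum of a compact set and a closed set. Its point $z$ of least norm satisfies
$$\langle z,\xi+d\rangle\ge\|z\|^2\qquad\forall\xi\in\partial_i,\ \forall d\in D_i .$$
Taking $d=0$ gives $q_i(-z)\le-\|z\|^2$. Replacing $d$ by $sd$ and letting $s\to+\infty$ gives $\langle z,d\rangle\ge0$ on $D_i$. Hence $q_a(-z)\le0$ for $a\in M_i$, and $\langle c_k,z\rangle=0$ for all $k$. So $-z\in C(M)$, and Theorem 4.1 yields $q_i(-z)=0$. Therefore $z=0$, that is, $0\in\partial_i+D_i$.

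Add these $p$ inclusions, using $\alpha\partial_a+\beta\partial_a=(\alpha+\beta)\partial_a$ for $\alpha,\beta\ge0$. The result is (4), with every $\lambda_i\ge1$. Taking the scalar product with $v$ gives the last inequality. $\square$
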